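# A latent period makes a hidden birth and death process with immigration identifiable from under-reported isolation counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a subcritical branching epidemic fed by contamination from the environment. The latent and infectious periods have unknown distributions, an unknown fraction of cases is reported upon isolation, and only the number of reports per period is recorded. Without a latent period, under-reporting can never be detected: the data have exactly the law of a fully reported epidemic with a smaller reproduction number. We prove that a latent period removes this ambiguity. For any length of the reporting period, the counts then determine the reporting probability, both contamination rates and both distributions. This holds for gamma, lognormal, Weibull, inverse Gaussian and non-constant bounded infectious periods, among others, with a moment condition on the latent period in some cases. The competing model may have arbitrary distributions. A strongly consistent nonparametric estimator follows.

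## 1 Introduction

Endemic diseases such as typhoid fever are usually monitored through daily or weekly numbers of declared cases. From these numbers, a health agency would like to know how many infections come from the environment, how many come from other patients, how long patients stay infectious, and how many cases are missed.

At low prevalence, branching processes with immigration are the natural models. In [1], Bouzalmat, de Saporta and Manou-Abi fit a linear birth and death process with immigration to periodic counts of newly isolated patients. In [2], they add an exposed compartment. Both papers use exponential durations, and the application in [1] assumes that every case is declared. We ask what the same counts determine when neither assumption is made. There are two obstacles.

The first is under-reporting. Mean counts only involve the product of the reporting probability and the immigration rate, so these two can only be separated through fluctuations. In [3], the authors point out that this is possible for a thinned Poisson autoregression, where one generation lasts exactly one reporting period. In [4], the authors show that second moments fail to do so in a slightly larger discrete-time model. Identifiability for a parametric discrete-time model with two age classes is proved in [5]. In continuous time, the sampling probability of a birth and death process is known to be confounded with its rates [6].

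The second obstacle is that infections are hidden and isolations are aggregated. Exact death times are studied in [7] for exponential lifetimes and in [8] for phase-type lifetimes. Aggregation also folds all frequencies of the process onto a bounded interval. This aliasing is described in [9], where it is handled for parametric Hawkes processes.

We show that the answer depends on the latent period. If there is none, every under-reported epidemic has a fully reported twin, whatever the infectious period distribution (Theorem 4). If there is one, however short, the counts determine the three scalar parameters and the two distributions, under conditions that cover the usual families of infectious periods (Theorem 2). To our knowledge, the identification of the reporting probability is new even for the Markov model of [2].

Section 2 describes the model and the observations. The results are stated in Section 3 and proved in Section 4. Section 5 gives examples, and Section 6 discusses what remains open.

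## 2 Model and observation framework

### 2.1 Birth and death process with immigration and latency

Individuals contaminated by the environment become infectious at the times of a Poisson process of rate $\nu>0$ on $\mathbb R$. Each case stays infectious for a duration $I$ with law $F$ on $(0,\infty)$, and is then isolated. While infectious, it contaminates new individuals at rate $\lambda>0$. Each of these becomes infectious after a latent period $E$ with law $G$ on $[0,\infty)$. All these variables are independent.

We assume throughout that $R=\lambda\mathbb E[I]<1$. A case from the environment and its descendants then form a finite *cluster* with mean size $1/(1-R)$. The model of [1] has $F$ exponential and $G=\delta_0$.

### 2.2 Reported isolation counts

Each isolation is reported independently with probability $p\in(0,1]$. Let $Y_n$ be the number of reports in $((n-1)\Delta t,n\Delta t]$. None of our assumptions depends on the time unit, so we take $\Delta t=1$.

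A *model* is any tuple $\mathcal M=(\nu,\lambda,p,F,G)$ as above. Two models are *equivalent* if they give the same law to the stationary sequence $(Y_n)_{n\in\mathbb Z}$. A model is *identifiable* if it is equivalent to no other model. Quantities attached to a second model carry a tilde.

### 2.3 Identification strategy

We reweight the law of the counts exponentially. For $\varphi\in(0,1)$, let $\mathbb P^{\varphi,n}$ have density proportional to $(1-\varphi)^{Y_{-n}+\dots+Y_n}$, and set
$$
c_1(\varphi)=\lim_{n\to\infty}\frac{\mathbb E^{\varphi,n}[Y_0]}{1-\varphi},\qquad
c_2(\varphi,l)=\lim_{n\to\infty}\frac{\mathrm{Cov}^{\varphi,n}(Y_0,Y_l)-\mathbf 1_{l=0}\,\mathbb E^{\varphi,n}[Y_0]}{(1-\varphi)^2}.
$$
These quantities depend only on the law of the counts.

We first compute them, using the classical tilting of a branching process by its total progeny [10]. The Fourier series of $c_2$ is a sum over aliased frequencies. We then continue this sum analytically in the tilting parameter, up to a point where only the lowest frequency is singular. The parameters are read from the singularity.

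## 3 Parameter identification

### 3.1 Analytical expression of the tilted moments

Set $\alpha=\nu/\lambda$, $P=1/p$, $Z=I/\alpha$, and
$$
L(y)=\mathbb E[e^{-yZ}],\qquad g(\theta)=\mathbb E[e^{-\theta E}],\qquad m(y)=\frac{P}{\nu L(y)},\qquad \Phi(y)=P+(y-\nu)m(y).
$$
With $J=1/g-1$ and $X(\theta)=\alpha\theta J(\theta)$, define
$$
\begin{aligned}
A(y,\theta)&=\Phi(y+\alpha\theta)-\Phi(y)+X(\theta)\,m(y+\alpha\theta)\\
&=\Big(y-\nu+\frac{\alpha\theta}{g(\theta)}\Big)m(y+\alpha\theta)-(y-\nu)m(y).
\end{aligned}\tag{1}
$$
A subscript $\pm$ denotes evaluation at $\pm\theta$. Finally, set
$$
\Psi(y,\theta)=-\frac{H}{A_+}-\frac1{A_-},\qquad H=1-\frac{(X_++X_-)\,m(y)}{A_-}.\tag{2}
$$
If $\theta$ is imaginary and $g(\theta)=0$, we set $\Psi(y,\theta)=0$.

**Theorem 1.** *The limits $c_1$ and $c_2$ exist. For $\varphi\in(0,1)$, the number $y=\int_0^\varphi c_1$ lies in $(0,\nu)$ and satisfies $\Phi(y)=\varphi$. For $0<|\omega|\le\pi$ and $\omega_j=\omega+2\pi j$, one has*
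$$
\sum_{l\in\mathbb Z}e^{i\omega l}\,\frac{c_2(\varphi,l)}{c_1(\varphi)}=4\sin^2(\omega/2)\sum_{j\in\mathbb Z}\frac{\Psi(y,i\omega_j)}{\omega_j^2}.
$$

This is proved in Section 4.1.

### 3.2 Models with a latent period

The following is our main result.

**Theorem 2.** *Suppose that $G\ne\delta_0$ and that one of the following conditions holds.*

*(i) The Laplace transform of $F$ has a finite abscissa of convergence $s_0\le0$ and has no meromorphic extension to a neighborhood of $s_0$. For each $\varepsilon>0$, there is $\delta>0$ such that it extends to a bounded holomorphic function on $\{\operatorname{Re}s>s_0-\delta,\ |\operatorname{Im}s|>\varepsilon\}$.*

*(ii) $F$ is a gamma law with integer shape $k\ge1$, and $\mathbb E[E^2]<\infty$.*

*(iii) $I$ is not constant, and $I$ and $E$ have finite exponential moments of all orders.*

*Then $(\nu,\lambda,p,F,G)$ is identifiable.*

*If the condition on $E$ in (iii) is weakened to $\mathbb E[E]<\infty$, every equivalent model still has the same $p$, $\nu$, $R$ and law of $\lambda I$.*

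The proof occupies Sections 4.2 to 4.5. Conditions (i)–(iii) bear on the true model only. Section 5 shows that they cover the usual families, and that constant infectious periods must be excluded.

For $K>1$, let $\Theta_K$ be the set of models with $\nu,\lambda,p,1-R\in[1/K,K]$ and $\mathbb E[I^2+|\log I|+E]\le K$, with the weak topology on $F$ and $G$. Enumerate as $(C_j)_{j\geq 1}$ the events $\{Y_1=k_1,\dots,Y_l=k_l\}$. Let $\hat P_n(C_j)$ be the empirical frequency of the corresponding word in $Y_1,\dots,Y_n$, and let $\hat{\mathcal M}_n$ be a measurable minimizer over $\Theta_K$ of
$$
\mathcal M\mapsto\sum_j2^{-j}\,\big|\mathbb P_{\mathcal M}(C_j)-\hat P_n(C_j)\big|.
$$

**Corollary 3.** *If the true model lies in $\Theta_K$, has $G\neq\delta_0$ and satisfies (i), (ii) or (iii), then $\hat{\mathcal M}_n$ converges to it almost surely.*

The proof is in Section 4.6.

### 3.3 Models without a latent period

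**Theorem 4.** *Let $G=\delta_0$, let $F$ be arbitrary, and let $p<\tilde p\le1$. There is a model $(\tilde\nu,\tilde\lambda,\tilde p,\tilde F,\delta_0)$ with $\tilde R<R$ whose point process of reports has the same law as that of $(\nu,\lambda,p,F,\delta_0)$.*

In this case even exact dates do not help. The second model is built explicitly in Section 4.7. For exponential $F$, the invariance is the analogue of the one in [6]. The linearization in the proof is an analytic form of Lambert's description of splitting trees by a Lévy process [11].

## 4 Proofs

We use two classical facts.

**(F1)** A finite abscissa of convergence of the Laplace transform of a nonnegative variable is a singular point of the transform [12, Chapter II, Theorem 5b]. Hence the transform is finite wherever it can be continued analytically along the real axis.

**(F2)** A function that is continuous on a closed half-disc, holomorphic inside, and zero on a segment of the diameter is identically zero. In particular, the values of $g$ on an imaginary segment determine $G$.

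For real $y$, let $\mathbb E_y$ be the expectation under the density $e^{-yZ}/L(y)$. Then
$$
m'(y)=m(y)\,\mathbb E_y[Z],\qquad \Phi'(y)=m(y)(1-R(y)),\qquad\text{where } R(y)=(\nu-y)\mathbb E_y[Z].
$$
The function $R(y)$ has a negative derivative for $y<\nu$, and $R(0)=R$. So $\Phi'>0$ on $(0,\infty)$. Equation (1) can be rewritten as
$$
A=\frac{\alpha\theta\, m(y+\alpha\theta)}{g(\theta)}\,d,\qquad d(y,\theta)=1-(\nu-y)\,g(\theta)\,\frac{1-L(y+\alpha\theta)/L(y)}{\alpha\theta}.\tag{3}
$$
Since $|1-e^{it}|<|t|$ for $t\ne0$, one has
$$
|1-d(y,i\omega)|<R(y)\qquad\text{for real } y<\nu\text{ and }\omega\ne0.\tag{4}
$$

### 4.1 Proof of Theorem 1

Consider a cluster started at time $0$, with size $T$ and isolation times $\tau_1,\dots,\tau_T$. Set $z=1-p\varphi$.

*Step 1. The limits.* The clusters form a Poisson process. This remains true under $\mathbb P^{\varphi,n}$, with the intensity multiplied by $1-\varphi$ for each report in the window. If a cluster has $k_0$ and $k_l$ reports in periods $0$ and $l$, its weighted contribution to the mean or the covariance is at most a constant times $k_0$. Campbell's formula and dominated convergence give
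$$
c_1=p\nu\,\mathbb E[Tz^{T-1}],\qquad c_2=p^2\nu\,\mathbb E\Big[z^{T-2}\sum_{a\ne b}(1-|\tau_a-\tau_b-l|)_+\Big].
$$
Hence $y=\nu(1-w)$ with $w=\mathbb E[z^T]$. The branching property gives $w=z\,\mathbb E[e^{-\lambda I(1-w)}]=zL(y)$, which is the relation $\Phi(y)=\varphi$.

*Step 2. The tilted cluster.* Let $\mathbb E^*$ be the expectation under the density $z^T/w$, and set $\kappa=\lambda w=(\nu-y)/\alpha$. A case with infectious period $t$ that makes $n$ contaminations at given ages has weight
$$
z\,F(dt)\,e^{-\lambda t}\lambda^n=\frac{e^{-yt/\alpha}F(dt)}{L(y)}\;e^{-\kappa t}\kappa^n\;w^{1-n}.
$$
The factors $w^{1-n}$ multiply to $w$ over a finite tree. So the tilted cluster is of the same kind as the original one. Its contamination rate is $\kappa$, its infectious periods are distributed as under $\mathbb E_y$, and its latent law is $G$. In particular, $\mathbb E^*[T]=1/(1-R(y))$.

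*Step 3. The second moment.* For imaginary $\theta\neq0$, set
$$
W=\sum_ae^{-\theta\tau_a},\qquad \mu=\mathbb E^*[W],\qquad f=\mathbb E_y[e^{-\theta I}],\qquad h=\frac{\kappa g\mu}{\theta}.
$$
Given the first infectious period $I$, the variable $W$ has mean $(1-h)e^{-\theta I}+h$ and variance $\kappa I\,\mathbb E^*|W|^2$. Therefore $\mu=(1-h)f+h$ and
$$
\frac{\mathbb E^*|W|^2}{\mathbb E^*[T]}=\mathbb E_y\big|(1-h)e^{-\theta I}+h\big|^2=1-h_+-h_-+\mu_+h_-+\mu_-h_+.
$$
The equation for $\mu$ gives $\mu=f/d=\alpha\theta\, m(y)/(gA)$, and then $h=z/(pA)$. As $\alpha\theta(1/g_+-1/g_-)=X_++X_-$, we obtain
$$
\frac pz\Big(\frac{\mathbb E^*|W|^2}{\mathbb E^*[T]}-1\Big)=\Psi(y,\theta).
$$
If $g(\theta)=0$, then $h=0$ and both sides vanish.

To finish, apply the absolutely convergent Poisson formula
$$
\sum_le^{i\omega l}(1-|t-l|)_+=4\sin^2(\omega/2)\sum_j\omega_j^{-2}e^{i\omega_jt}
$$
to each difference $t=\tau_a-\tau_b$. ∎

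### 4.2 Preliminaries on equivalent models

Until the end of Section 4.5, $\tilde{\mathcal M}$ is equivalent to $\mathcal M$. Theorem 1 and analytic continuation give $\tilde\Phi=\Phi$ on $\operatorname{Re}y>0$. Thus
$$
\Phi(\tilde\nu)=\tilde P,\qquad \tilde m(y)=\frac{\Phi(y)-\tilde P}{y-\tilde\nu}.\tag{5}
$$
We use (5) to continue $\tilde m$, $\tilde A$ and $\tilde\Psi$ wherever $\Phi$ continues. Since $\Phi$ increases on $(0,\infty)$, either of the equalities $\tilde p=p$ and $\tilde\nu=\nu$ implies the other, together with $\tilde m=m$ and $\tilde L=L$. If in addition $\tilde\alpha=\alpha$, then $\tilde\lambda=\lambda$ and $\tilde F=F$.

Theorem 1 also provides $y_1\in(0,\min(\nu,\tilde\nu))$ such that
$$
\sum_{j\in\mathbb Z}\omega_j^{-2}\,(\Psi-\tilde\Psi)(y,i\omega_j)=0,\qquad 0<y\le y_1,\quad 0<|\omega|\le\pi.\tag{6}
$$
The first lemma controls the terms with $j\ne0$. It applies to both models.

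**Lemma 1.** *(a) Let $y$ range over a bounded complex set on which $m(y)$ is bounded, and suppose that $1/m(y\pm i\alpha\omega)$ is uniformly bounded for large $|\omega|$. Then $\Psi(y,i\omega)=O(1/|\omega|)$ uniformly on this set.*

*(b) Let $\mathcal K\subset(-\infty,\nu)$ be a compact interval near which $L$ is finite and on which $R(y)\le1$. Then the functions $\Psi(\cdot,i\omega)$, $|\omega|\ge\pi$, are holomorphic and uniformly bounded on a common complex neighborhood of $\mathcal K$.*

*Proof.* By (3),
$$
\frac1A=\frac{g}{\alpha\theta\, m(y+\alpha\theta)\,d},\qquad \frac XA=\frac{1-g}{m(y+\alpha\theta)\,d}.
$$
In (a), one has $d=1+O(1/|\omega|)$, and the claim follows from (2). In (b), part (a) deals with $|\omega|\ge M$ for some $M$. By (4), $d$ does not vanish on the compact set $\mathcal K\times\{\pi\le|\omega|\le M\}$. It therefore stays away from $0$ for $y$ near $\mathcal K$. ∎

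The second lemma is used in cases (ii) and (iii).

**Lemma 2.** *Suppose that $L$ is finite on $(-b,\infty)$ with $0<b\le\infty$, that $L(y)\to\infty$ as $y\downarrow-b$, and that $\mathbb E[E]<\infty$.*

*(a) There is $y_c\in(-b,0)$ with $\Phi'(y_c)=0$, $\Phi''(y_c)>0$ and $\tilde m(y_c)>0$. Lemma 1(b) applies to both models on $[y_c,y_1]$.*

*(b) For small $\theta\ne0$ with $\operatorname{Re}\theta\ge0$, the functions $A(\cdot,\theta)$ and $\tilde A(\cdot,\theta)$ have the same unique zero $\zeta(\theta)$ near $y_c$.*

*(c) For small imaginary $\theta\neq0$, this zero is a simple pole of $\Psi(\cdot,\theta)$ and of $\tilde\Psi(\cdot,\theta)$, with the same residue.*

*Proof.* One has $\Phi(0)=0$, $\Phi'(0)>0$, and $\Phi(y)\to P>0$ as $y\downarrow-b$. So $\Phi'$ vanishes at some $y_c\in(-b,0)$. There $R(y_c)=1$ and $\Phi''=-mR'>0$. On $[y_c,0]$ one has $\Phi\le0$, so $\tilde m>0$ by (5). By (F1), $\tilde L$ is finite near $[y_c,y_1]$, and on this interval $\tilde R(y)=1-\Phi'/\tilde m\le1$. This proves (a).

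By (6) and Lemma 1(b), for small $\omega\neq0$ the function $(\Psi-\tilde\Psi)(\cdot,i\omega)$ is holomorphic on a fixed disc around $y_c$. Set
$$
a=\frac{A}{\alpha\theta}=\frac{\Phi(y+\alpha\theta)-\Phi(y)}{\alpha\theta}+J\,m(y+\alpha\theta).
$$
This is a holomorphic function of $(y,\theta,J)$ near $(y_c,0,0)$, equal to $\Phi'(y)$ when $\theta=J=0$. By the implicit function theorem, it has a unique zero near $y_c$, holomorphic in $(\theta,J)$:
$$
\zeta=y_c-\frac{\alpha\theta}2-\frac{m(y_c)}{\Phi''(y_c)}\,J+O(|\theta|^2+|J|^2).\tag{7}
$$
With $\eta=\alpha\theta$, formula (2) reads $\Psi=N/(a_+a_-)$, where
$$
N=\frac{\Phi(y+\eta)+\Phi(y-\eta)-2\Phi(y)}{\eta^2}+J_+\frac{m(y+\eta)-m(y)}\eta+J_-\frac{m(y)-m(y-\eta)}\eta.\tag{8}
$$
As $\theta\to0$, $N$ tends to $\Phi''$ uniformly near $y_c$. So the poles of $\Psi(\cdot,i\omega)$ near $y_c$ are exactly $\zeta(\pm i\omega)$. The same holds for the second model, with a zero $\tilde\zeta$, and the two sets of poles coincide.

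By (7), $\zeta(i\omega)=y_c-i\gamma\omega+o(\omega)$ with $\gamma>0$. The two poles are thus distinct. By continuity, $\tilde\zeta(i\omega)=\zeta(\pm i\omega)$ with a fixed sign for small $\omega>0$. The equation $\tilde A=0$ reads
$$
\tilde J(\theta)=-\frac{\Phi(\tilde\zeta+\tilde\alpha\theta)-\Phi(\tilde\zeta)}{\tilde\alpha\theta\;\tilde m(\tilde\zeta+\tilde\alpha\theta)}.\tag{9}
$$
It gives $\tilde g(i\omega)=1-it\omega+o(\omega)$ for some real $t$. Then $\tilde g(i\omega/n)^n\to e^{-it\omega}$, so sample means of $\tilde E$ converge in probability to $t$. Hence $t\ge0$. By (7) for the second model, $\operatorname{Im}\tilde\zeta(i\omega)<0$ for small $\omega>0$, and the sign is $+$.

Now (F2) gives (b). The residues agree because $\Psi-\tilde\Psi$ is holomorphic. ∎

Under the assumptions of Lemma 2, it is enough to prove that $\tilde\nu=\nu$ and $\tilde\alpha=\alpha$. Indeed, (9) then gives $\tilde J=J$, and so $\tilde G=G$.

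### 4.3 Proof of Theorem 2 under condition (i)

Let $-b=\alpha s_0$ be the abscissa of convergence of $L$. The function $\Phi$ is meromorphic near every point of the half-plane $\operatorname{Re}y\ge-b$, except at $-b$, where it is not. For $\operatorname{Re}u>-b-\delta$ and large $|\operatorname{Im}u|$, the function $1/m(u)$ is bounded. So is
$$
\frac1{\tilde m(u)}=\frac{u-\tilde\nu}{(u-\nu)m(u)+P-\tilde P}.
$$
By Lemma 1(a), identity (6) therefore extends meromorphically to $\operatorname{Re}y>-b$, away from the poles of $\Phi$.

Take $\theta=i\omega$, where $\omega>0$ satisfies
$$
\alpha\omega<\pi\min(\alpha,\tilde\alpha),\qquad g(\theta)\notin\{0,1\},\qquad \tilde g(\theta)\ne0,
$$
and where $y_0=-b-\alpha\theta$ is not a pole of $\Phi$. All small $\omega$ outside a countable set qualify, and limits below are taken along such values.

For $y$ near $y_0$, no term of (6) with $j\neq0$ evaluates $\Phi$ near $-b$. By Lemma 1(a), their sum is meromorphic there. Hence
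$$
(\Psi-\tilde\Psi)(\cdot,\theta)\ \text{ extends meromorphically to a neighborhood of }y_0.\tag{10}
$$

Set $\eta=\alpha\theta$, $u=y+\eta$ and $\xi=\Phi(u)$. Let $\mathbb K$ be the field of meromorphic germs at $u=-b$. We view it as a subfield of the germs of meromorphic functions on right half-discs centered at $-b$. Then $\xi\notin\mathbb K$, while $A_-$ and $H$ belong to $\mathbb K$. Moreover,
$$
A_+=A_+(\xi)=\xi-\Phi(u-\eta)+X_+\frac{\xi-P}{u-\nu}
$$
is an affine function of $\xi$ over $\mathbb K$, with slope $\beta=1+X_+/(u-\nu)\neq0$. Also $H\ne0$ for small $\omega$. Indeed, $X_\pm=o(\omega)$, so $H\to1$ at any fixed $y\in(0,y_1)$.

*Step 1. Identification of $\alpha$.* If $\tilde\alpha\ne\alpha$, then $\tilde\Psi(\cdot,\theta)$ is meromorphic at $y_0$. By (10) and (2), $H/A_+\in\mathbb K$, and so $\xi\in\mathbb K$. This contradiction shows that $\tilde\alpha=\alpha$.

*Step 2. An identity free of aliasing.* By (10), the germ $M=H/A_+(\xi)-\tilde H/\tilde A_+(\xi)$ lies in $\mathbb K$. So $\xi$ is a root of the polynomial
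$$
H\tilde A_+(\cdot)-\tilde HA_+(\cdot)-M\,A_+(\cdot)\,\tilde A_+(\cdot),
$$
which has degree at most $2$ over $\mathbb K$. If $\xi$ is quadratic over $\mathbb K$, let $\xi^*$ be its conjugate, that is, its trace minus $\xi$. Otherwise the polynomial is zero, and we set $\xi^*=\xi+1$.

In both cases $\xi^*$ is a second root, lies outside $\mathbb K$, and does not depend on $\omega$. Subtracting the two resulting expressions of $M$ gives
$$
\Gamma:=\frac{H\beta}{A_+(\xi)A_+(\xi^*)}=\frac{\tilde H\tilde\beta}{\tilde A_+(\xi)\tilde A_+(\xi^*)}=:\tilde\Gamma.\tag{11}
$$
By meromorphic continuation, (11) holds on a right half-disc that does not depend on $\omega$.

*Step 3. Low frequencies.* Choose a real interval in this half-disc on which $u<\min(\nu,\tilde\nu)$, $\Phi'(u)\ne0$, and $\xi^*-\xi$ is finite and nonzero. Fix $u$ in it and let $\omega\to0$.

Regard $\Gamma$ as a function of two variables $X_\pm=o(\omega)$. Then $A_\pm\sim\pm\eta\Phi'(u)$ and $H\to1$, while $\beta$ and $A_+(\xi^*)$ have nonzero limits. Differentiating, we find
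$$
\frac{\partial\log\Gamma}{\partial X_-}=\frac{m(u)}{\eta\Phi'(u)}+o\Big(\frac1\omega\Big),\qquad
\frac{\partial\log\Gamma}{\partial X_+}=-\frac{m(u-\eta)}{HA_-}-\frac{m(u)}{A_+}+O(1)=o\Big(\frac1\omega\Big).\tag{12}
$$
These estimates are uniform on any polydisc of radius $o(\omega)$ centered at $0$. They hold for $\tilde\Gamma$ with $\tilde m$ in place of $m$.

The functions $\Gamma$ and $\tilde\Gamma$ agree when their variables vanish. Also $X_+=\overline{X_-}$ and $\tilde X_+=\overline{\tilde X_-}$. So (11) and (12) yield
$$
X_-m(u)-\tilde X_-\tilde m(u)=o(|X_-|+|\tilde X_-|).
$$
Divide by $|X_-|+|\tilde X_-|>0$ and pass to a subsequence along which both coefficients converge. This subsequence does not depend on $u$, so $\tilde m=Cm$ for a constant $C$. By (5),
$$
\big(y-\nu-C(y-\tilde\nu)\big)\,m(y)=\tilde P-P.
$$
Since $m$ is not rational, $C=1$, $\tilde\nu=\nu$ and $\tilde p=p$.

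Now $\Gamma$ and $\tilde\Gamma$ are the same function of two variables. So (11) and (12) give $X_--\tilde X_-=o(|X_--\tilde X_-|)$. Hence $X_-=\tilde X_-$ for small $\omega$, and $\tilde G=G$ by continuity and (F2). ∎

### 4.4 Proof of Theorem 2 under condition (ii)

Here $m(y)=c(y+b)^k$ with $b,c>0$. By (5), $\tilde m$ is a polynomial of degree $k$ with leading coefficient $c$. Lemma 2 applies.

**The case $k=1$.** Set $\sigma=\nu-y_c>0$, so that $m(y)=c(y-y_c+\sigma)$. Set also $w=(1-g)/(1+g)$ and $B(\theta)=\alpha\theta+2\sigma$. Equations (1) and (8) give
$$
2(y_c-\zeta)=\alpha\theta+wB,\qquad \Psi=\frac{1-w_+w_-}{2c\,(y-\zeta_+)(y-\zeta_-)}.
$$
The same formulas hold for the second model. By Lemma 2,
$$
\alpha\theta+wB=\tilde\alpha\theta+\tilde w\tilde B,\qquad w_+w_-=\tilde w_+\tilde w_-.\tag{13}
$$
The first identity holds on a small closed right half-disc, and the second on its diameter.

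If $\tilde\alpha=\alpha$, taking moduli on the diameter gives $|B|=|\tilde B|$, because $w\not\equiv0$. Then $\tilde\sigma=\sigma$, so $\tilde\nu=\nu$ and we are done.

Suppose now that $\delta=\alpha-\tilde\alpha\ne0$. The functions $v=w/\theta$ and $\tilde v=\tilde w/\theta=(vB+\delta)/\tilde B$ are continuous on the half-disc and nonnegative on its real radius. The second identity in (13) forces $\tilde v(0)=v(0)$. It also gives, on the diameter,
$$
v(-\theta)=\frac{\delta\,\tilde v(\theta)}{v(\theta)\tilde B(-\theta)-\tilde v(\theta)B(-\theta)}.
$$
The denominator equals $\delta$ at $\theta=0$. So the right-hand side is continuous on a smaller closed right half-disc and holomorphic inside. By Morera's theorem, $v$ extends holomorphically around $0$, and hence so do $\tilde v$, $g$ and $\tilde g$.

By (F1), $g$ and $\tilde g$ are then holomorphic near the whole imaginary axis. Thus (13) extends to this axis, in the form
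$$
B(1+\tilde g)-\tilde B(1+g)=(\sigma-\tilde\sigma)(1+g)(1+\tilde g),\qquad |1+\tilde g|^2\operatorname{Re}g=|1+g|^2\operatorname{Re}\tilde g.
$$
The average of $g(i\omega)$ over $[0,M]$ tends to $\mathbb P(E=0)\ge0$ as $M\to\infty$. So there is a sequence $\omega_n\to\infty$ along which $g\to\gamma$ and $\tilde g\to\tilde\gamma$, with $\operatorname{Re}\gamma\ge0$. With $r=\tilde\alpha/\alpha\ne1$, we obtain
$$
1+\tilde\gamma=r(1+\gamma),\qquad \operatorname{Re}\tilde\gamma=r^2\operatorname{Re}\gamma.
$$
Hence $\operatorname{Re}\gamma=1/r$ and $\operatorname{Re}\tilde\gamma=r$. One of these exceeds $1$, which is impossible.

**The case $k\ge2$.** Set $x=y+b$, $S=\nu+b$ and $\tilde S=\tilde\nu+b$. We write all polynomials in the variable $x$. Then $\Phi=P+q(x)$ with $q(x)=cx^k(x-S)$. The derivative $\Phi'$ has a zero of order $k-1$ at $x=0$, a simple zero at $y=y_c$, and no other zero.

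*Step 1. Expansion at frequency zero.* One has $J=J_1\theta+J_2\theta^2+o(\theta^2)$ with $J_1=\mathbb E[E]>0$. By Lemma 2(b) and (9), $\tilde J$ has an expansion of the same form, with $\tilde J_1=\mathbb E[\tilde E]$. For $0<y\le y_1$, formula (8) gives $\Psi=\Phi''/\Phi'^2+\theta^2\Psi_2+o(\theta^2)$, where
$$
\Psi_2=\frac{\Phi''a_1^2}{\Phi'^4}-\frac{2\Phi''a_2}{\Phi'^3}+\frac{n_2}{\Phi'^2}\tag{14}
$$
and
$$
a_1=\frac\alpha2\Phi''+J_1m,\qquad a_2=\frac{\alpha^2}6\Phi'''+\alpha J_1m'+J_2m,\qquad n_2=\frac{\alpha^2}{12}\Phi''''+\alpha J_1m''+2J_2m'.
$$
As $x\to\infty$, the leading terms in $J_2$ cancel, and
$$
\Psi_2=\frac{kJ_1^2}{c(k+1)^3}\,x^{-k-1}+O(x^{-k-2}).\tag{15}
$$
Both (14) and (15) hold for the second model too. Letting $\omega\to0$ in (6), with the bound of Lemma 1(b), we get
$$
D:=\Psi_2-\tilde\Psi_2=\sum_{j\ne0}\frac{(\Psi-\tilde\Psi)(y,2\pi ij)}{(2\pi j)^2}.
$$
By Lemma 1(a), this identity extends meromorphically to $\mathbb C$. By Lemma 2(a), the rational function $D$ is regular at $y_c$. Its only possible pole is therefore $x=0$.

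By (2), the order of this pole is at most $2r$, where $r$ is the largest order of vanishing at $x=0$ of the polynomials $A(\cdot,2\pi ij)$ and $\tilde A(\cdot,2\pi ij)$, $j\neq0$. Terms in which the latent transform vanishes are zero and are left out.

*Step 2. Bounds on $r$.* We treat $\tilde A$; the polynomial $A$ corresponds to the case $\tilde P=P$. Let $\theta=2\pi ij$. By (4), $\tilde A(\cdot,\theta)$ is a nonzero polynomial, and its degree is at most $k$. Suppose that it vanishes to order $\rho\leq k$ at $x=0$. Since $q(x)=O(x^k)$, the polynomial $q(v)+\tilde X\tilde m(v)$ vanishes to order at least $\rho$ at the nonzero imaginary point $v=\tilde\alpha\theta$. We deduce three bounds.

- Multiplying this polynomial by $v-\tilde S$ gives $q(v)(v-\tilde S+\tilde X)+\tilde X(P-\tilde P)$. Its derivative is $v^{k-1}$ times a polynomial of degree $2$. So $\rho\le3$.

- If $\tilde p=p$ or $\tilde G=\delta_0$, then $q+\tilde X\tilde m=cv^k(v-S+\tilde X)$. So $\rho\le1$.

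- If $k=2$, then $\tilde m$ has real roots $v_1,v_2$. Otherwise, by (F1), $\tilde L$ would be finite on $\mathbb R$ and tend to $0$ at $-\infty$. A double zero at $v=it$ would give $q'/q=\tilde m'/\tilde m$ at that point. Taking imaginary parts,
$$
\frac2{t^2}+\frac1{t^2+S^2}=\frac1{t^2+v_1^2}+\frac1{t^2+v_2^2},
$$
which is impossible. So $\rho\le1$.

*Step 3. Conclusion.* Let $k\ge3$, and suppose that $\tilde p\ne p$ and $\tilde G\ne\delta_0$. At $x=0$ one has $a_1=0$ and $\tilde a_1=\tilde J_1(\tilde P-P)/\tilde S\ne0$. By (14), $D$ has a pole of order $3k-2\geq 7$, contradicting $r\le3$. So for $k\ge3$, either $\tilde p=p$ or $\tilde G=\delta_0$.

It follows that $r\le1$ for every $k\ge2$. Thus $x^2D$ is entire, and by (15) it tends to $0$ at infinity. Hence $D=0$. By (15), $\tilde J_1=J_1>0$, so $\tilde G\ne\delta_0$. By (14), $a_1^2=\tilde a_1^2$ at each simple zero of $\Phi'$. At $y_c$, both $a_1$ and $\tilde a_1$ are positive, so they are equal. If $k\ge3$, we now have $\tilde p=p$, and this equality gives $\tilde\alpha=\alpha$.

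If $k=2$, then $x=0$ is also a simple zero of $\Phi'$. The equation $q=\tilde P-P$ has three real roots, so $\tilde P\le P$. Therefore $a_1$ and $\tilde a_1$ are both negative at $x=0$, and they are equal there too. By (5), $\tilde m=c\big(x^2+(\tilde S-S)(x+\tilde S)\big)$, so
$$
(a_1-\tilde a_1)/c=(\alpha-\tilde\alpha)(3x-S)-J_1(\tilde S-S)(x+\tilde S).
$$
This affine function vanishes at two points, hence identically. Since $S,\tilde S>0$, the polynomials $3x-S$ and $x+\tilde S$ are linearly independent. Hence $\tilde\alpha=\alpha$ and $\tilde\nu=\nu$. ∎

### 4.5 Proof of Theorem 2 under condition (iii)

For now, assume only that $I$ is non-constant with all exponential moments and that $\mathbb E[E]<\infty$. Lemma 2 applies with $b=\infty$. For real $\theta$ with $g(\theta)<\infty$, the equation $d(y,\theta)=0$ is the Euler–Lotka equation
$$
(\nu-y)\,g(\theta)\,\mathbb E_y\Big[\frac{1-e^{-\alpha\theta Z}}{\alpha\theta}\Big]=1.\tag{16}
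$$
The integrand is positive and increasing in $Z$. So the left-hand side has a negative derivative in $y<\nu$, and decreases from $\infty$ to $0$. Its unique root extends $\zeta$ analytically to $(0,\infty)$, and to $\mathbb R$ if $E$ has all exponential moments.

*Step 1. Either $\tilde p=p$ or $\tilde G=\delta_0$.* Suppose not. By analytic continuation, for all $\theta>0$,
$$
\tilde X(\theta)\,\tilde m(u)=\Phi(\zeta)-\Phi(u),\qquad\text{where } u=\zeta(\theta)+\tilde\alpha\theta.
$$
Let $\theta\to\infty$. Then $\tilde X(\theta)\to+\infty$, because $\tilde G\ne\delta_0$. With $f=L(\zeta+\alpha\theta)/L(\zeta)$, equation (16) reads $\nu-\zeta=\alpha\theta/(g(\theta)(1-f))$. So $\zeta\le\nu-\alpha\theta$. By log-convexity of $L$, one has $f\le L(\nu)/L(\nu-\alpha\theta)$, which is exponentially small.

As $y\to-\infty$, $\Phi(y)-P$ is exponentially small and $\tilde m(y)\sim(P-\tilde P)/y$. Since $\zeta<u$, there is $M>0$ such that $\tilde X$ is bounded on the set $\{u\le-M\}$. On the set $\{u\ge0\}$, one has $\Phi(\zeta)-\Phi(u)\leq P$ and $\tilde m(u)\ge\tilde m(0)$, so $\tilde X\le P/\tilde m(0)$. Hence $-M<u<0$ for large $\theta$, that is,
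$$
\nu<\frac{\alpha\theta}{g(\theta)(1-f)}-\tilde\alpha\theta<\nu+M.
$$
Dividing by $\theta$ shows that $\alpha/g(\theta)\to\tilde\alpha$. Since $g$ decreases, $\alpha/g(\theta)\le\tilde\alpha$. Then $\nu<\tilde\alpha\theta f/(1-f)\to0$, a contradiction.

*Step 2. Reduction to $\tilde m=m$.* If $\tilde G=\delta_0$, then $\tilde A$ and $\tilde\Psi$ depend only on $\tilde\alpha$ and $\Phi$. They are unchanged when $\tilde{\mathcal M}$ is replaced by the model $(\nu,\nu/\tilde\alpha,p,\text{law of }\tilde\alpha Z,\delta_0)$. So in both cases we may assume that $\tilde\nu=\nu$ and $\tilde m=m$. Then $\zeta$ solves (16) for both $(\alpha,g)$ and $(\tilde\alpha,\tilde g)$.

Suppose that one of $E$ and $\tilde E$ has all exponential moments. Then $\zeta$ is analytic on $\mathbb R$, and (16) continues the other transform along $\mathbb R$. By (F1), both variables have all exponential moments. Steps 3 and 4 show that $\tilde\alpha=\alpha$ in this situation, so that $\tilde G=G$.

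This rules out $\tilde G=\delta_0$. Hence $\tilde p=p$, which proves the last assertion of the theorem, since $\lambda I=\nu Z$. It also proves identifiability under (iii).

*Step 3. Asymptotics of the residue.* The residue in Lemma 2(c) is $\varrho(\theta)=-H/\partial_yA$, evaluated at $y=\zeta(\theta)$. This expression is meromorphic in $\theta$ near $\mathbb R$. Therefore the function
$$
V(x)=1-\Phi'(\zeta(-x))\,\varrho(-x)
$$
is the same for both models. We estimate it as $x\to+\infty$.

Set $\ell(x)=\mathbb E_\nu[e^{-xI}]=L(\nu+\alpha x)/L(\nu)$. Since $I$ is not constant, there are $0<s_1<s_2$ and $c>0$ such that
$$
\ell(x)\ge ce^{-s_1x},\qquad \frac{m(\nu)}{m(\nu-\alpha x)}=\mathbb E_\nu[e^{xI}]\ge ce^{s_2x}.
$$
Write $\zeta=\zeta(-x)$, $\varepsilon=\nu-\zeta$ and $u=\zeta-\alpha x$. By (16),
$$
0<\varepsilon=\frac{\alpha x}{g(-x)\,(\mathbb E_\zeta[e^{xI}]-1)}=O(xe^{-s_2x}).
$$
In particular, $\Phi'(\zeta)\to m(\nu)>0$. The second form of (1) gives
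$$
-\partial_yA=\Phi'(\zeta)-m(u)+\Big(\varepsilon+\frac{\alpha x}{g(-x)}\Big)m'(u)=\Phi'(\zeta)\big(1+D+O(e^{-s_2x})\big),
$$
where $0\le D\le Cx\,m'(u)$. Since $\log L$ is Lipschitz on $[0,\infty)$, it also gives
$$
1-H=\frac{\alpha x\,\big(1/g(x)-1/g(-x)\big)\,m(\zeta)}{(\alpha x/g(x)-\varepsilon)\,m(\zeta+\alpha x)+\varepsilon\, m(\zeta)}=\ell(x)\Big(1-\frac{g(x)}{g(-x)}\Big)(1+O(\varepsilon)).
$$
Thus $0\le H\le1$ for large $x$, and
$$
1-H-Ce^{-s_2x}\le V(x)\le1-H+D+Ce^{-s_2x}.
$$
Let $\chi=1$ if the latent law differs from $\delta_0$, and $\chi=0$ otherwise. The ratio $g(x)/g(-x)$ is exponentially small if $\chi=1$, and equals $1$ if $\chi=0$. So for some $\delta>0$,
$$
V(x)\ge\ell(x)(\chi-Ce^{-\delta x})\quad\text{for all large }x.\tag{17}
$$

For the upper bound, we choose points where $D$ is small. Let $t$ be large. As $x$ runs over $[t,t+3/\alpha]$, the point $u$ covers the interval $[\nu-\alpha t-2,\nu-\alpha t-1]$. By the mean value theorem, $m'(u)\le m(\nu-\alpha t)$ for one such $x$. There $D=O(xe^{-s_2x})$, and so
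$$
V(x)\le\ell(x)(\chi+Ce^{-\delta x})\quad\text{for some }x\in[t,t+3/\alpha].\tag{18}
$$

*Step 4. Identification of $\alpha$.* The two models now play symmetric roles, so suppose that $r=\tilde\alpha/\alpha>1$. The function $\eta\mapsto(1-e^{-\eta Z})/\eta$ is decreasing, so (16) gives $g<\tilde g\le1$ on $(0,\infty)$. Hence $\chi=1$. Also $\tilde\ell(x)=\ell(rx)$.

Apply (17) to the first model and (18) to the second. With $h=3/\tilde\alpha$, and since $\ell$ decreases, we get
$$
\ell(t+h)\le(1+Ce^{-\delta t})\,\ell(rt)\qquad\text{for large }t.
$$
Start from a large $t_0$ and set $t_{n+1}=rt_n-h$. This sequence grows geometrically, so the product of the factors $1+Ce^{-\delta t_n}$ converges. Therefore $\ell(t_0+h)\le C'\lim_{x\to\infty}\ell(x)$. The limit is $0$ because $I>0$, which is a contradiction. Hence $\tilde\alpha=\alpha$. ∎

### 4.6 Proof of Corollary 3

The moment bound gives tightness of $F$ on $(0,\infty)$, tightness of $G$, and continuity of $\mathbb E[I]$. So $\Theta_K$ is compact.

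For a compactly supported step function $\varphi$ with values in $[0,1]$, the generating functional of the reports, evaluated at $1-\varphi$, is
$$
\exp\Big(-\nu\,\mathbb E\int\Big[1-\prod_{a\le T}\big(1-p\varphi(t+\tau_a)\big)\Big]dt\Big).
$$
The integral is continuous in $(p,\tau_1,\dots,\tau_T)$ and is at most $T\int\varphi$. Along a convergent sequence in $\Theta_K$, the clusters converge in law and $\mathbb E[T]=1/(1-R)$ converges to the mean size of the limit cluster. So $T$ is uniformly integrable. It follows that each $\mathbb P_{\mathcal M}(C_j)$ is continuous on $\Theta_K$.

Stationary Poisson cluster processes are mixing [13, Section 12.3]. By the ergodic theorem, the criterion converges almost surely, uniformly on $\Theta_K$, to a continuous function. By Theorem 2, this limit vanishes only at the true model. Compactness gives the result. ∎

### 4.7 Proof of Theorem 4

*Step 1. When $G=\delta_0$, the law of the reports depends only on $(\alpha,\Phi)$.* Let $\varphi:\mathbb R\to[0,1]$ be measurable with compact support. For a cluster started at time $t$, let $1-u(t)$ be the expected product of $1-\varphi$ over its reports. The function $u$ is integrable and vanishes for large $t$. Set $\psi(t)=\exp(\lambda\int_t^\infty u)$. The generating functional of the reports is $\psi(-\infty)^{-\alpha}$.

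Conditioning on the first infectious period gives, for almost every $t$,
$$
\psi(t)+\frac{\psi'(t)}\lambda=(1-u(t))\psi(t)=\int\big(1-p\varphi(t+a)\big)\psi(t+a)\,F(da).
$$
Write $L_F(s)=\mathbb E[e^{-sI}]$. Subtracting $1$ and integrating against $e^{st}$, with $s>0$, we obtain
$$
\int e^{st}(\psi-1)\,dt=\frac1{\Phi(\alpha s)}\int e^{st}\varphi\psi\,dt,\qquad\text{where}\quad \frac1{\Phi(\alpha s)}=\frac{p\lambda L_F(s)}s\sum_{n\ge0}\Big(\lambda\frac{1-L_F(s)}s\Big)^n.
$$
Since $R<1$, the last expression is the Laplace transform of a bounded function $U$. Thus
$$
\psi(t)=1+\int_0^\infty U(a)\,(\varphi\psi)(t+a)\,da.
$$
By Gronwall's lemma, this equation has a unique bounded solution. That solution depends only on $(\alpha,\Phi)$ and $\varphi$.

*Step 2. Construction of the second model.* Let $r=p/\tilde p\in(0,1)$. Choose $\tilde\lambda\in(0,\lambda)$ with $\lambda-\tilde\lambda=(1-r)\lambda L_F(\tilde\lambda)$. For $t>0$, set
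$$
h(t)=(1-r)\lambda\,\mathbb E\big[e^{-\tilde\lambda(I-t)}\mathbf 1_{I>t}\big].
$$
Its Laplace transform is $\hat h(s)=(1-r)\lambda\,(L_F(s)-L_F(\tilde\lambda))/(\tilde\lambda-s)$. Therefore
$$
\lambda-s-(1-r)\lambda L_F(s)=(\tilde\lambda-s)(1-\hat h(s)).\tag{19}
$$
At $s=0$, this gives $1-\hat h(0)=r\lambda/\tilde\lambda>0$. So
$$
\tilde F=(1-\hat h(0))\,F*\sum_{n\ge0}h^{*n}
$$
is a probability on $(0,\infty)$. Set $\tilde\nu=\alpha\tilde\lambda$. Then $\tilde\alpha=\alpha$, and (19) gives
$$
\tilde\Phi(\alpha s)=\frac1{\tilde p}\Big(1-\frac{\lambda-s-(1-r)\lambda L_F(s)}{r\lambda L_F(s)}\Big)=\Phi(\alpha s).
$$
Comparing derivatives at $0$ yields $1-\tilde R=(1-R)/(1-\hat h(0))>1-R$. So the second model is subcritical with $\tilde R<R$, and Step 1 applies to it. ∎

## 5 Examples

**Usual infectious periods.** Gamma laws with non-integer shape and inverse Gaussian laws satisfy (i). Their transforms, $(1+s/\mu)^{-k}$ and $\exp(c(1-\sqrt{1+s/\mu}))$, have a single finite branch point and are bounded away from it in the slit plane.

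Lognormal laws and Weibull laws with shape less than $1$ also satisfy (i), with $s_0=0$. Rotating the line of integration extends their transforms boundedly to a sector $|\arg s|<\pi/2+\gamma$ with $\gamma>0$. A meromorphic extension at $0$ would then be holomorphic, contradicting (F1).

Exponential and Erlang laws fall under (ii). In particular, the Markov model of [2] remains identifiable when an unknown reporting probability is added. Weibull laws with shape greater than $1$ and all non-constant bounded laws fall under (iii).

**Constant infectious periods.** Take $I=a$, $\lambda=R/a$ and $E$ uniform on $[0,a']$. Each case has a Poisson number of secondary cases, with mean $R$. The delays between its isolation and theirs are independent, and each is a sum of independent uniform variables on $[0,a]$ and $[0,a']$. Exchanging $a$ and $a'$ therefore gives an equivalent model. So (iii) cannot be extended to constant $I$.

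**Typhoid fever in Mayotte.** For the model of [1], with isolation rate $\mu$, one has $\Phi(\alpha s)=s(s+\mu-\lambda)/(p\lambda\mu)$. By Section 4.7, the law of the data depends only on $\nu/\lambda$, $\mu-\lambda$ and $p\lambda\mu$. The estimates $\lambda=0.054$ and $\mu=0.132$ of [1] give $R\approx0.41$ when $p=1$. Exactly the same law is obtained with $R\approx0.53$ when $p=0.5$, and with $R\approx0.75$ when $p=0.1$.

## 6 Conclusion

Without a latent period, an exact symmetry of the model hides under-reporting, and ignoring missed cases leads to an underestimate of transmission. A latent period breaks this symmetry. Under the conditions of Theorem 2, periodic isolation counts then determine the whole model, including both duration distributions at scales finer than the reporting period.

Theorem 2 does not cover every pair $(F,G)$. General phase-type infectious periods remain open. So does the identification of $\lambda$ in case (iii) when the latent period lacks some exponential moment. The proofs rely on analytic continuation and give no rate of convergence. Since identifiability fails at $G=\delta_0$, estimating $p$ should be difficult when the latent period is short, and it would be useful to quantify how much data this requires.
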